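\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Kl}{\mathcal{K}_{\ell}}
\newcommand{\hn}{\widehat{h}_n}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf A short proof of the excess risk bounds for robust deep learning from weakly dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

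\noindent\textbf{Abstract}:
Kengne and Wade stated excess risk bounds for deep neural networks trained with a Lipschitz loss on strongly
mixing or $\psi$-weakly dependent data, when the output has a moment of order $r>1$. We give an elementary
proof, common to both kinds of dependence. It rests on a telescoping product and a covariance bound, and uses no
concentration inequality. The strong mixing theorem is false in the generality in which it was printed: it needs
restrictions on the input space, on the sup-norm of the networks and on the exponents, and we give a counterexample
for each. On a compact input space, we prove it with the announced rate and constants, under a condition on the
exponents which is exactly sharp and a condition on the sup-norm which is sharp up to logarithms. The first
condition always holds for geometric mixing. It can be dropped if one grants the variance inequality on which the
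original argument relies. The $\psi$-weak dependence bound is obtained, for compact inputs, on its whole range of
parameters.

\section{Introduction}
Convergence rates of deep neural network (DNN) estimators were first obtained for independent observations, see
\cite{SH,OK}, and later for time series, see for example \cite{KFK,Brown}. For heavy-tailed outputs and Lipschitz
losses, the independent case was studied by Shen, Jiao, Lin and Huang \cite{SJLH} and the dependent case by Kengne and
Wade \cite{KW}. We are concerned with the two theorems of \cite{KW}, and always refer to its arXiv version of May 2024.

\medskip

Let $Z_t=(X_t,Y_t)$, $t\in\Z$, be a stationary process in $\cZ=\cX\times\cY\subset\R^d\times\R$ and let
$\ell:\R\times\cY\to[0,\infty)$ be a loss. For a measurable $h:\cX\to\R$ and $z=(x,y)$, write
$\ell(h,z)=\ell(h(x),y)$ and $R(h)=\E[\ell(h,Z_0)]$. The target $h^*$ minimizes $R$ over all such $h$, and
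$\cE(h)=R(h)-R(h^*)$ is the excess risk. Given a class $\cH_n$ of networks, the estimator is any measurable choice of
\begin{equation}\label{erm}
\hn\in\operatorname*{argmin}_{h\in\cH_n}\ \sum_{t=1}^n\ell(h,Z_t).
\end{equation}
As in \cite{KW}, these minimizers are supposed to exist. Suppose that $h^*$ has H\"older smoothness $s$, that $\ell$ is
$\Kl$-Lipschitz, that $\E|Y_0|^r\le M$, and that the strong mixing coefficients are at most
$\overline\alpha\exp(-cj^\gamma)$. Put
\begin{equation}\label{exponents}
\rho=1-\frac1r,\qquad a=\frac{\rho s}{s+d},\qquad b=\frac{\rho d}{s+d},\qquad
n^{(\alpha)}=\Big\lfloor n\big\lceil(8n/c)^{1/(\gamma+1)}\big\rceil^{-1}\Big\rfloor ,
\end{equation}
so that $a+b=\rho$. With $m=n^{(\alpha)}$, the main theorem \cite[Theorem 3.1]{KW} asserts that, for $\nu>3$ and $n\ge n_0$,
\begin{equation}\label{claim}
\E[\cE(\hn)]\le\frac{(\log m)^\nu+\Kl}{m^a}
+\frac{\frac{64}{3}\Kl(1+4e^{-2}\overline\alpha)+6\Kl M}{m^\rho}+\frac{3\Kl}{m},
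\end{equation}
where $n_0$ depends on numerical parameters only, and not otherwise on the law of the data.

\medskip

The argument of \cite{KW} introduces a ghost sample, truncates the output and passes to the target of the truncated
problem. It then applies a Bernstein inequality for dependent variables (\cite{MM} under strong mixing, \cite{DN} under
$\psi$-weak dependence), takes a union bound and integrates the tail. The later framework \cite{KWgen} is also built
on a Bernstein inequality, and the recent maximal inequalities of \cite{DKMW} for geometric mixing are derived from
the one in \cite{MPR}.

Three hypotheses enter the proof of (\ref{claim}) in \cite{KW} without appearing in its statement. The approximation
theorem used there needs a compact $\cX$. The truncation level $\max(F_n,m^{1/r})$, where $F_n$ bounds the sup-norm of
the networks, is replaced by $m^{1/r}$, which needs $F_n\le m^{1/r}$. Finally, the second moment of the excess loss is
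bounded by a multiple of its mean. This is a Bernstein condition in the sense of \cite{BM}, and a Lipschitz loss need
not satisfy it. For the absolute loss and an output that is Bernoulli$(\frac12-\eta)$ and independent of the input, the
excess loss of the constant predictor $1$ has second moment $1$ and mean $2\eta$.

\medskip

This paper makes the following contributions.
\begin{enumerate}
\item We prove both bounds of \cite{KW} from one elementary inequality, (\ref{master}) below. The only result taken from
elsewhere is the approximation theorem for H\"older functions, which \cite{KW} also quotes and which defines the
architecture.
\begin{itemize}
\item Under strong mixing, with $\cX$ compact and $F_n$ allowed to exceed $m^{1/r}$, the bound (\ref{claim}) holds whenever
$2a+b\le1+1/\gamma$. Under the Bernstein condition it holds for all exponents.
\item Under $\psi$-weak dependence, with $\cX$ compact, the bound of \cite[Theorem 3.3]{KW} holds, and one of its two
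conditions on $s$ is not needed.
\end{itemize}
\item We show that (\ref{claim}) can fail when $2a+b>1+1/\gamma$, when $F_n$ exceeds our range by a logarithmic factor,
or when $\cX=\R^d$. So we do not prove the unrestricted statement, because it is false.
\end{enumerate}

The telescoping product is the usual analysis of exponential weights \cite{Vovk,LW}, run with a delay as in \cite{WO}.
Online algorithms were used to bound risks under mixing in \cite{AD}. The closest work is that of Ab\'el\`es, Clerico and
Neu \cite{ACN}, who, building on \cite{LN}, obtain generalization bounds from delayed exponential weights. They assume
an almost sure bound on conditional expectations, which neither of our dependence conditions provides. We replace it
by a discretization of the current observation, in the spirit of Bradley's coupling \cite{Bradley}. That a Lipschitz loss
has bounded increments whatever the tails of the output is a familiar observation, see \cite{ACL}. A variance inequality
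with an additive remainder, as in our Step 4, appears for the Huber loss in \cite{FW}.

\medskip

Section \ref{sec2} fixes the assumptions and the networks, and Section \ref{sec3} states the two bounds.
Section \ref{sec4} treats regression and states the counterexamples. The proofs are in Section \ref{sec5}.

\section{Notations, assumptions and feedforward neural networks}\label{sec2}
\subsection{Notations and assumptions}
Vectors carry the maximum norm $\|\cdot\|$, and $\|h\|_\infty=\sup_{\cX}|h|$. On $\cZ^u$ we add up the distances between
the $u$ components; any other usual choice would serve equally well. We write $P$ for the law of $Z_0$ and
$Pf=\int f\,dP$. The strong mixing coefficient $\alpha(j)$ is the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over events
$A$ determined by $(Z_t)_{t\le0}$ and $B$ determined by $(Z_t)_{t\ge j}$. Assumptions (A1)--(A5) are numbered as in \cite{KW}.
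\begin{itemize}
\item[\textbf{(A0)}] $\cX$ is compact.
\item[\textbf{(A1)}] The activation $\sigma$ is $C_\sigma$-Lipschitz. Either it is piecewise linear, with finitely many break
points and at least one, or it is locally quadratic and equals the identity on a nondegenerate segment of $[0,1]$.
Locally quadratic means that, on some open interval, $\sigma$ has three bounded continuous derivatives and
$\sigma'\sigma''$ does not vanish identically.
\item[\textbf{(A2)}] $|\ell(u,y)-\ell(u',y')|\le\Kl(|u-u'|+|y-y'|)$ for all $u,u'\in\R$ and $y,y'\in\cY$.
\item[\textbf{(A3)}] The process is $\theta$-, $\eta$-, $\kappa$- or $\lambda$-weakly dependent \cite{DL,DN}, and for some
$c_1,c_2,\mu\ge0$ its coefficients satisfy $\sum_{j\ge0}(j+1)^k\epsilon(j)\le c_1c_2^k(k!)^\mu$ for every integer $k\ge0$.
\item[\textbf{(A4)}] $\alpha(j)\le\overline\alpha\exp(-cj^\gamma)$ for $j\ge1$, where $\overline\alpha,c,\gamma>0$.
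\item[\textbf{(A5)}] $\E|Y_0|^r\le M$, where $r>1$.
\end{itemize}
In \cite{KW}, (A4) is written with an equality but used as an upper bound, independent data included. Each of the four
notions in (A3) implies, directly from its definition, the only property that we need: if $f_1$ and $f_2$ are bounded and
$1$-Lipschitz and $t_1\le\dots\le t_u\le t-q$, then
\begin{equation}\label{weak}
\big|\cov\big(f_1(Z_{t_1},\dots,Z_{t_u}),f_2(Z_t)\big)\big|\le3u\,\epsilon(q).
\end{equation}

\subsection{Feedforward neural networks}
A network of depth $L$ is a map $A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1$ from $\R^d$ to $\R$, where the
$A_j$ are affine and $\sigma$ acts on each coordinate. Its width is the largest dimension of a hidden layer, and its
parameter $\theta$ lists the coefficients of the $A_j$. The class $\cH_\sigma(L,N,B,F,S)$ consists of the networks $h$ with
depth at most $L$, width at most $N$, $\|\theta\|\le B$, $\|h\|_\infty\le F$ and at most $S$ nonzero coefficients.
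In the notation (\ref{exponents}), the class of \cite{KW} is $\cH_n=\cH_\sigma(L_n,N_n,B_n,F_n,S_n)$ with
\begin{equation}\label{arch}
L_n=aL_0\log m,\qquad N_n=N_0m^b,\qquad S_n=aS_0m^b\log m,\qquad B_n=B_0m^{4\rho},
\end{equation}
where $m=n^{(\alpha)}$ under (A4) and $m=n$ under (A3).

\section{Excess risk bound for the DNN estimator}\label{sec3}
The H\"older norm of order $s$ is the sum of the sup-norms of the partial derivatives of order at most
$\lfloor s\rfloor$ and of the $(s-\lfloor s\rfloor)$-H\"older constants of those of order $\lfloor s\rfloor$.
Let $\mathcal C^{s,\cK}(\cX)$ be the ball of radius $\cK$. For a compact $\cX$, derivatives and norm are taken on a fixed
cube containing $\cX$. We use the following result of Ohn and Kim \cite{OK} for the unit cube, stated for compact sets
in \cite[Theorem 3.2]{Kengne}.

\medskip

\noindent\textbf{Approximation theorem.} \emph{Under (A0) and (A1), there are $L_0,N_0,S_0,B_0>0$, depending only on
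$\cX,\sigma,s,\cK$, with the following property. For $0<\varepsilon\le1/e$, every $f\in\mathcal C^{s,\cK}(\cX)$ is within
$\varepsilon$, uniformly on $\cX$, of a network with depth at most $L_0\log(1/\varepsilon)$, width at most
$N_0\varepsilon^{-d/s}$, at most $S_0\varepsilon^{-d/s}\log(1/\varepsilon)$ nonzero coefficients and
$\|\theta\|\le B_0\varepsilon^{-4(d/s+1)}$.}

\medskip

In both theorems, the constants in (\ref{arch}) are these or any larger ones. We call
$\cX,\sigma,\Kl,L_0,N_0,S_0,B_0,s,d,r$, together with $c,\gamma$ under (A4) or $\mu$ under (A3), the
\emph{structural parameters}.

\begin{thm}\label{thm1}
Assume (A0), (A1), (A2), (A4), (A5) and $h^*\in\mathcal C^{s,\cK}(\cX)$. Let $m=n^{(\alpha)}$ and
\[
\cK<F_n\le\beta_n:=\frac{n}{m^\rho(\log m)^{2+2/\gamma}}.
\]
Suppose that at least one of the following holds:
\begin{itemize}
\item[(i)] $2a+b\le1+1/\gamma$;
\item[(ii)] $\E[(\ell(h,Z_0)-\ell(h^*,Z_0))^2]\le2\Kl\beta_n\,\cE(h)$ for all $h\in\cH_n$.
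\end{itemize}
Then, for $n\ge n_0$,
\begin{equation}\label{bound1}
\E[\cE(\hn)]\le\frac{(\log m)^3}{m^a}+\frac{\Kl(M+\overline\alpha)}{m^\rho}.
\end{equation}
In particular, (\ref{claim}) holds for every $\nu>3$. The threshold $n_0$ depends only on the structural parameters,
except in case (i) with $r>2$ and $\gamma>1$, where it may also depend on $M$.
\end{thm}

\begin{rmrk}\hfill
\begin{enumerate}
\item Since $2a+b<2$, condition (i) is automatic when $\gamma\le1$, and so for geometric mixing. It is also automatic,
for every $\gamma$, when $r\le2+d/s$.
\item We have $n\asymp m^{1+1/\gamma}$, so $\beta_n$ is of order $m^{1/r+1/\gamma}$ up to logarithms. The range of $F_n$ thus
contains the range $F_n\le m^{1/r}$ used in \cite{KW}. Condition (ii) is the variance inequality used there, written
for the untruncated loss and with a larger constant.
\end{enumerate}
\end{rmrk}

\begin{thm}\label{thm2}
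Assume (A0)--(A3), (A5) and $h^*\in\mathcal C^{s,\cK}(\cX)$ with $s>d(\rho(2\mu+3)-1)$. Let $m=n$,
$\tau=(\mu+1)/(2\mu+3)$ and $\cK<F_n\le n^{\tau/r}$. There is $n_0$, depending only on the structural parameters, such
that for $n\ge n_0$,
\[
\E[\cE(\hn)]\le\frac{2\Kl(2+8M+c_1e^{c_2})}{n^{\rho\tau}}+\frac{2\Kl}{n^a}.
\]
\end{thm}
\noindent This is the bound of \cite[Theorem 3.3]{KW}, with an explicit constant and without the term $3\Kl/n$.

\section{Robust nonparametric regression}\label{sec4}
Consider the model
\begin{equation}\label{model}
Y_t=h^*(X_t)+\xi_t,\qquad \xi_t\text{ independent of }X_t .
\end{equation}
Suppose first that $\xi_0$ is integrable with an even, continuous, positive density $p$, as for Gaussian or $t(2)$ errors.
Take the absolute loss or the Huber loss with parameter $\delta$, and a constant $F_n=F>\cK$. The function
$\varphi(u)=\E[\ell(u,\xi_0)-\ell(0,\xi_0)]$ is even, and $\varphi''(u)$ equals $2p(u)$ or $\PP(|\xi_0-u|\le\delta)$
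respectively. Hence $\varphi(u)\ge c_0u^2$ on $[-2F,2F]$ for some $c_0>0$. As $\cE(h)=\E[\varphi((h-h^*)(X_0))]$, the left
side of (ii) is at most $\Kl^2\cE(h)/c_0$. Since $\beta_n\to\infty$, condition (ii) holds for large $n$, and no restriction on the
exponents is needed in these models.

\medskip

For general errors, the model (\ref{model}) shows why Theorem \ref{thm1} has its three restrictions.

\begin{prop}\label{prop}
Take the ReLU activation, the absolute loss and $\cK=M=1$. Fix any admissible $s,d,r,c,\gamma,\overline\alpha$, any
$L_0,N_0,S_0,B_0>0$ and $\nu>3$, and let $F_n>1$. In each case below and for every large $n$, there is an i.i.d.\ model
(\ref{model}) satisfying (A4), (A5) and $h^*\in\mathcal C^{s,1}(\cX)$ in which (\ref{claim}) is false.
\begin{itemize}
\item[(a)] $\cX=[0,1]^d$, $2a+b>1+1/\gamma$, and $\hn$ is any minimizer in (\ref{erm}).
\item[(b)] $\cX=[0,1]^d$, $F_n\ge nm^{-\rho}(\log m)^{\nu+1}$, and $\hn$ is a suitable minimizer in (\ref{erm}).
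\item[(c)] $\cX=\R^d$ and $\hn$ is any given estimator.
\end{itemize}
\end{prop}
\noindent Case (a) occurs, for example, with $d=1$, $s=3$, $r=7$ and $\gamma=3$.

\section{Proofs of the main results}\label{sec5}
In the proofs of the two theorems, the constants $C$, the symbols $o(\cdot)$ and $\asymp$, and the meaning of ``$n$ large''
depend only on the structural parameters. We always take $n$ large.

\subsection{Proof of Theorem \ref{thm1}}
Apply the approximation theorem to $h^*$ with $\varepsilon=m^{-a}$, and multiply the last layer by $\cK/(\cK+\varepsilon)$.
The resulting network $\bar h$ satisfies $\|\bar h\|_\infty\le\cK$ and $\|\bar h-h^*\|_\infty\le2\varepsilon$. Thus
\begin{equation}\label{approx}
\bar h\in\cH_n,\qquad \cE(\bar h)\le2\Kl m^{-a}.
\end{equation}
Let $\beta\ge\max(1,F_n)$, let $0<\lambda\le1/(2\Kl\beta)$ and let $q\ge1$ be an integer; they will be chosen later.
For $h\in\cH_n$, put
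\[
g_h=\ell(h,\cdot)-\ell(\bar h,\cdot),\qquad v(h)=Pg_h^2,\qquad
T(h)=\sum_{t=1}^n\big\{\lambda Pg_h-\lambda^2v(h)-\lambda g_h(Z_t)\big\}.
\]
By (A2), $|g_h|\le2\Kl\beta$ on all of $\cZ$, so $|\lambda g_h|\le1$. By (\ref{erm}), $\sum_tg_{\hn}(Z_t)\le0$. Therefore
\begin{equation}\label{basic}
\cE(\hn)\le\cE(\bar h)+\lambda v(\hn)+\frac{T(\hn)}{\lambda n}.
\end{equation}

\noindent\textbf{Step 1: Reduction to finitely many networks.}
This step is the standard parameter count, see \cite{SH,OK}. Put $N'=\max(N_n,d)+1$ and
\[
Q=2N'\max(1,B_n)\,\max\big(1,C_\sigma+|\sigma(0)|\big)\,\max\big(1,\sup\nolimits_{\cX}\|x\|\big).
\]
Fix the depth, and pad the hidden layers with zero coefficients up to width $\lfloor N_n\rfloor$. Regard each layer as a
function of $(x,\theta)$ on $\{x\in\cX,\ \|\theta\|\le B_n\}$. If its sup-norm and Lipschitz constant are at most $w\ge1$,
those of the next layer are at most $Qw$. Hence the network is $Q^{L_n+2}$-Lipschitz in $(x,\theta)$. Since
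$2\lambda\Kl\le1$, every $\lambda g_h$ is $\Lambda$-Lipschitz on $\cZ$, where
\[
\Lambda=1+Q^{L_n+2},\qquad\log\Lambda\le C(\log n)^2 .
\]
Cut $[-B_n,B_n]$ into intervals of length at most $1/(n\Lambda)$. Classify the members of $\cH_n$ by their depth, the
positions of their nonzero coefficients and the intervals containing these coefficients. There are at most
$(L_n+1)\{(L_n+1)N'^2(2n\Lambda B_n+1)\}^{S_n}$ classes. Choosing one member in each gives $h_1,\dots,h_J\in\cH_n$, with
\begin{equation}\label{entropy}
\log J\le Cm^b(\log n)^3,
\end{equation}
such that every $h\in\cH_n$ has $\|h-h_j\|_\infty\le1/n$ for some $j$. In that case
$|\lambda g_h-\lambda g_{h_j}|\le1/(2n)$, and so $|T(h)-T(h_j)|\le2$. Thus $T(\hn)\le2+\max_jT(h_j)$.

\medskip

\noindent\textbf{Step 2: A telescoping product.}
Let $u_j=e^{-\lambda g_{h_j}}/Pe^{-\lambda g_{h_j}}$. From $\log x\le x-1$ and $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get
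$\log Pe^{-\lambda g_{h_j}}\le-\lambda Pg_{h_j}+\lambda^2v(h_j)$. Hence $T(h_j)\le\sum_{t=1}^n\log u_j(Z_t)$.
Define weights with delay $q$, and the corresponding mixtures, by
\[
w_{j,1}=\dots=w_{j,q}=1,\qquad w_{j,t+q}=w_{j,t}\,u_j(Z_t),\qquad
W_t=\sum_{j=1}^Jw_{j,t},\qquad U_t=\sum_{j=1}^J\frac{w_{j,t}}{W_t}\,u_j .
\]
Then $U_t(Z_t)=W_{t+q}/W_t$, so that for every $j$,
\[
\prod_{t=1}^nU_t(Z_t)=J^{-q}\prod_{t=n+1}^{n+q}W_t\ \ge\ J^{-q}\prod_{t=n+1}^{n+q}w_{j,t}=J^{-q}\prod_{t=1}^nu_j(Z_t).
\]
Taking logarithms and using $\log x\le x-1$ again, we obtain, for every sample,
\begin{equation}\label{tele}
T(\hn)\le2+q\log J+\sum_{t=1}^n\{U_t(Z_t)-1\}.
\end{equation}

\noindent\textbf{Step 3: A covariance bound.}
The random function $U_t$ is determined by the observations up to time $t-q$. As a convex combination of the $u_j$, it
satisfies $PU_t=1$ and $0\le U_t\le e^2<8$, and it is $8\Lambda$-Lipschitz. Cut $\{(x,y)\in\cZ:|y|\le n\}$ into at most
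$D=(Cn^2\Lambda)^{d+1}$ cells of diameter at most $1/(n\Lambda)$. Let $\phi_i$ be the indicator of the $i$-th cell and
$z_i$ one of its points. On $\cZ$,
\begin{equation}\label{cells}
-\frac8n\ \le\ U_t-\sum_iU_t(z_i)\phi_i\ \le\ \frac8n+8\cdot\ind_{\{|y|>n\}} .
\end{equation}
Evaluate the right inequality at $Z_t$, integrate the left one against $P$, and take expectations. Since
$\PP(|Y_0|>n)\le M/n$, this gives
\[
\E[U_t(Z_t)]-1\le\frac{16+8M}{n}+\sum_i\cov\big(U_t(z_i),\phi_i(Z_t)\big).
\]
Let $\Gamma$ be the sum of these covariances over $i$ and $1\le t\le n$. By (\ref{basic}) and (\ref{tele}),
\begin{equation}\label{master}
\E[\cE(\hn)]\le\cE(\bar h)+\lambda\,\E[v(\hn)]+\frac{q\log J+18+8M+\Gamma}{\lambda n}.
\end{equation}
No assumption on the dependence has been used so far. By the definition of $\alpha(q)$,
\[
\cov\big(U_t(z_i),\phi_i(Z_t)\big)=\int_0^8\cov\big(\ind_{\{U_t(z_i)>x\}},\phi_i(Z_t)\big)\,dx\le8\alpha(q).
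\]
Choose $q=\lceil(c^{-1}\log(nD))^{1/\gamma}\rceil$. Then (A4) yields
\begin{equation}\label{mixing}
\Gamma\le8nD\alpha(q)\le8\overline\alpha,\qquad q\le C(\log n)^{2/\gamma}.
\end{equation}

\noindent\textbf{Step 4: The second moment.}
We claim that, with $V=8\Kl^2\,\E[\min(|Y_0|,2\beta)^2]$,
\begin{equation}\label{variance}
v(h)\le4\Kl\beta\{\cE(h)+\cE(\bar h)\}+V\qquad\text{for all }h\in\cH_n .
\end{equation}
Let $\Delta(x)=\E[g_h(Z_0)\mid X_0=x]$, and let $h'$ equal $\bar h$ where $\Delta>0$ and $h$ elsewhere. As $R(h')\ge R(h^*)$,
\[
\E|\Delta(X_0)|=R(h)+R(\bar h)-2R(h')\le\cE(h)+\cE(\bar h).
\]
Since $|\Delta|\le2\Kl\beta$, the first term in (\ref{variance}) dominates $\E[\Delta(X_0)^2]$. Next, let $Y'$ be a
conditionally independent copy of $Y_0$ given $X_0$. By (A2),
\[
v(h)-\E[\Delta(X_0)^2]=\tfrac12\E\big[(g_h(X_0,Y_0)-g_h(X_0,Y'))^2\big]
\le2\Kl^2\,\E\big[\min(|Y_0-Y'|,2\beta)^2\big]\le V .
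\]
This proves the claim. In case (ii), with $\beta=\beta_n$, the inequality $(x-y)^2\le2x^2+2y^2$ shows directly that
(\ref{variance}) holds with $V$ replaced by $0$.

\medskip

\noindent\textbf{Step 5: Conclusion.}
Take $\beta=\beta_n$ and $\lambda=1/(\beta_n\log m)$, so that $\lambda n=m^\rho(\log m)^{1+2/\gamma}$. For large $n$ we
have $\beta\ge m^{1/r}$ and $4\Kl\beta\lambda\le1/2$. Insert (\ref{variance}) in (\ref{master}) and move
$\frac12\E[\cE(\hn)]$ to the left. By (\ref{approx}), (\ref{entropy}), (\ref{mixing}) and $b-\rho=-a$,
\[
\E[\cE(\hn)]\le\frac{C(\log m)^2}{m^a}+\frac{16(M+\overline\alpha)}{m^\rho\log m}+2\lambda V .
\]
The first two terms are $o(1)$ times the right side of (\ref{bound1}), which settles case (ii). In case (i), we check the
same for $\lambda V$. Recall that $\lambda\asymp m^{\rho-1-1/\gamma}(\log m)^{1+2/\gamma}$.
\begin{itemize}
\item If $r\le2$, then $V\le16\Kl^2M\beta^{2-r}$. As $\beta^{1-r}\le m^{-\rho}$, we get $\lambda V\le16\Kl^2Mm^{-\rho}/\log m$.
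\item If $r>2$ and $\gamma\le1$, then $V\le8\Kl^2(1+M)$, and $\lambda=o(m^{-\rho})$ because $2\rho<2\le1+1/\gamma$.
\item If $r>2$ and $\gamma>1$, then again $V\le8\Kl^2(1+M)$. Condition (i) reads $\rho-1-1/\gamma\le-a$, and
$1+2/\gamma<3$. Hence $\lambda=o(m^{-a}(\log m)^3)$. Only here does $n_0$ depend on $M$.
\end{itemize}
This proves (\ref{bound1}). \qed

\subsection{Proof of Theorem \ref{thm2}}
We use (\ref{master}) with Lipschitz functions in place of the indicators. Consider the tent functions
\[
\phi_i(z)=\prod_{l=1}^{d+1}\big(1-|2n\Lambda z^{(l)}-i_l|\big)_+,\qquad i\in\Z^{d+1},
\]
and keep those which are positive at some point $z_i$ of $\{(x,y)\in\cZ:|y|\le n\}$. There are at most
$(Cn^2\Lambda)^{d+1}$ of them. Their sum is $1$ on that set and at most $1$ elsewhere, and $\phi_i(z)>0$ implies
$\|z-z_i\|\le1/(n\Lambda)$. So (\ref{cells}) and (\ref{master}) remain true.

\medskip

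\noindent\textbf{Step 1: A covariance bound.}
Each $\phi_i$ is $2(d+1)n\Lambda$-Lipschitz. Each $\log w_{j,t}$ is a $\Lambda$-Lipschitz function of the past observations.
The derivative of $U_t(z_i)$ with respect to $\log w_{j,t}$ is $(w_{j,t}/W_t)(u_j(z_i)-U_t(z_i))$, and the absolute values of
these derivatives add up to at most $8$. So $U_t(z_i)$ is an $8\Lambda$-Lipschitz function of at most $n$ observations, all
made by time $t-q$. Applying (\ref{weak}) after rescaling, we get
\[
\Gamma\le\exp(C(\log n)^2)\,\epsilon(q).
\]
The condition on $s$ says that $\delta:=(1-2\tau-b)/2$ is positive. Take $q=\lceil n^\delta\rceil$ and
$k=\lceil(\log n)^2\rceil$. By (A3) and $c_2^k\le e^{c_2}k!$, for large $n$,
\[
\epsilon(q)\le c_1e^{c_2}\big(k^{\mu+1}/q\big)^k\le c_1e^{c_2}\exp\big(-\tfrac\delta2(\log n)^3\big).
\]
Thus $\Gamma\le c_1e^{c_2}$ for large $n$. Moreover, (\ref{entropy}) gives $q\log J+18\le n^{1-2\tau}$ for large $n$.

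\medskip

\noindent\textbf{Step 2: Conclusion.}
Take $\beta=n^{\tau/r}$ and $\lambda=n^{-\tau}/(2\Kl\beta)$. The trivial bound $v(h)\le4\Kl^2\beta^2$ gives
$\lambda v(h)\le2\Kl n^{-\rho\tau}$, while $1/(\lambda n)=2\Kl n^{-\rho\tau}n^{2\tau-1}$ with $2\tau<1$. The theorem follows
from (\ref{master}) and (\ref{approx}). \qed

\subsection{Proof of Proposition \ref{prop}}
The right side of (\ref{claim}) is $O(m^{-a}(\log m)^\nu)$. Let $k=\lfloor N_n\rfloor$, so that $k\asymp m^b$ and $k=o(n)$.
Let $e_1$ be the first basis vector and $x_i=(i/k)e_1$ for $0\le i\le k$. For $\omega\in\{0,1\}^k$, let $f_\omega$ be the
function of the first coordinate which interpolates linearly the values $0,\omega_1,\dots,\omega_k$ at $x_0,\dots,x_k$.
On $[0,1]^d$ it takes values in $[0,1]$ and has the form
\[
f_\omega(x)=\sum_{i=1}^k\theta_i\Big(x^{(1)}-\frac{i-1}{k}\Big)_+,\qquad|\theta_i|\le2k .
\]
This is a network of width $k$ with at most $3k$ nonzero coefficients, so $f_\omega\in\cH_n$ for large $n$. More generally,
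$Af_\omega\in\cH_n$ for $1\le A\le\min(F_n,n)$. To see this, append a bounded number of layers with one neuron, each
multiplying by at most $B_n$.

\medskip

\noindent\textbf{Case (a).}
Let $\eta=\frac12\sqrt{k/n}$. Let $X_t$ be uniform on $\{x_1,\dots,x_k\}$, and let $Y_t$ be Bernoulli$(\frac12-\eta)$ and
independent of $X_t$. Predicting $u$ instead of $0$ increases the conditional risk by
\[
(\tfrac12+\eta)|u|+(\tfrac12-\eta)(|u-1|-1)\ge2\eta|u|,
\]
so $h^*=0$. Some $f_\omega$ equals a sample median at every observed site. Hence every minimizer $\hn$ does too, and
$\hn(x_i)=1$ as soon as
\[
\Sigma_i:=\sum_{t=1}^n\ind_{\{X_t=x_i\}}(2Y_t-1)>0 .
\]
The summands are independent and bounded. Their sum has mean $-\sqrt{n/k}$ and variance equivalent to $n/k\to\infty$.
By the Lindeberg theorem, $\PP(\Sigma_i>0)$, which does not depend on $i$, tends to $\PP(\mathcal N(0,1)>1)>1/7$. So, for large $n$,
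\[
\E[\cE(\hn)]\ge2\eta/7\asymp m^{(b-1-1/\gamma)/2}.
\]
The exponent exceeds $-a$ exactly when $2a+b>1+1/\gamma$.

This example also explains the role of $M$ in the threshold of Theorem \ref{thm1}. Let $2a+b=1+1/\gamma$, multiply the
outputs by $A=F_n=(\log m)^{\nu+1}$ and take $M=A^r$. The lower bound becomes of order $m^{-a}(\log m)^{\nu+1}$, and
(\ref{claim}) fails for all large $n$. Thus $n_0$ cannot always be independent of $M$.

\medskip

\noindent\textbf{Case (b).}
Let $Y_t=0$, so that $h^*=0$. Give mass $1/n$ to each of $x_1,\dots,x_k$ and the remaining mass to $x_0$. Let
$A=nm^{-\rho}(\log m)^{\nu+1}$, and let $\omega_i=1$ exactly when $x_i$ is absent from the sample. Then $\hn=Af_\omega$ has
empirical risk zero, and
\[
\E[\cE(\hn)]=A\,\frac kn\Big(1-\frac1n\Big)^n\asymp m^{-a}(\log m)^{\nu+1}.
\]

\noindent\textbf{Case (c).}
Fix a smooth $\chi$ supported in $\{\|x\|\le1/4\}$ with $\chi(0)>0$. Scale it so that
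$h_\omega=\sum_{i=1}^{2n}\omega_i\chi(\cdot-ie_1)$ belongs to $\mathcal C^{s,1}(\R^d)$ for all $n$ and all
$\omega\in\{-1,1\}^{2n}$; this is possible because the supports are separated. Let $X_t$ be uniform on
$\{e_1,2e_1,\dots,2ne_1\}$ and $Y_t=h_\omega(X_t)$. Draw $\omega$ uniformly. Given the sample, at least half of the sites are
unobserved. At each of them the sign is still uniform, so any prediction has mean absolute error at least $\chi(0)$.
Hence $\E[\cE(\hn)]\ge\chi(0)/2$ for some $\omega$. \qed

\end{document}
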